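# The Price of Safe Representation Transfer in Linear Bandits: Polylogarithmic for Oblivious Action Sets, Polynomial for Reactive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation learned on source tasks helps a new bandit task only if that task is close to it, and the learner is seldom told whether it is. We determine the cost of not being told. We consider a $d$-dimensional linear bandit with horizon $N$, sub-Gaussian noise, and actions and parameter in the unit ball. The learner holds a pretrained $r$-dimensional subspace at an unknown distance $\delta$ from the parameter.

(1) If the action sets are arbitrary but fixed before play begins, one algorithm has expected regret $\widetilde O(\min\{r\sqrt N+\delta N,\ d\sqrt N\})$. This is the minimax rate for known $\delta$. The result extends to any nested family of subspaces. In particular, regret $\widetilde O(d_\star\sqrt N)$ is attainable without knowing the true dimension $d_\star$, improving on $\widetilde O(d_\star^2\sqrt N)$ for action sets of unrestricted size. The algorithm is not computationally efficient.

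(2) If the action sets may depend on past actions and rewards, no such algorithm exists. For $d\ge\max\{2r,8\}$, a regret guarantee $R\ge d^2$ on the subspace forces regret $\Omega(d^2N/R)$ in the worst case. This is tight up to logarithmic factors for $r\sqrt N\le R\le d\sqrt N$.

## 1 Introduction

Meta-learning for linear bandits has an upstream step, which estimates a rank-$r$ representation $\widehat B$ from source tasks, and a downstream step, which uses it on a target task. Lin and Moothedath [1] analyze both. Their downstream algorithm places a confidence ellipsoid of radius about $\sqrt r$ around an estimate in the span of $\widehat B$, and has regret $\widetilde O(\sqrt{rdN})$.

That guarantee rests on two promises: the target lies in the subspace shared by the source tasks, and this subspace has been estimated to accuracy $1/\sqrt N$. No amount of source data can verify the first promise. If it fails, a learner that trusts $\widehat B$ can suffer linear regret, whereas ignoring $\widehat B$ gives $\widetilde O(d\sqrt N)$ [2]. *This paper asks whether a learner can obtain the full benefit of a good representation while keeping the from-scratch guarantee when the representation is bad.*

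Let $R_0$ be the worst regret over targets in the pretrained subspace, and $R_1$ the worst regret over all targets. The ideal is $R_0\approx r\sqrt N$ together with $R_1\approx d\sqrt N$, so that $R_0R_1\approx rdN$. General model-selection methods give $R_0R_1\approx d^2N$ [9–12], and the known lower bound is $R_0R_1\gtrsim dN$ [17]. The ideal lies between them. We show that whether it is attainable depends on how the action sets are generated. For bounded linear bandits with sub-Gaussian noise, our contributions are threefold.

1. For any sequence of action sets fixed in advance, and any nested subspaces with dimensions $r_k$ at unknown distances $\delta_k$ from the target, we give an algorithm with expected regret $O(\log^5N)\cdot\min_k(r_k\sqrt N+\delta_kN)$. It needs no distributional, eigenvalue or gap assumption, and the sets may be infinite. Up to the logarithmic factor and the trivial cap $N$, the bound is optimal even for a learner that is told bounds on the distances. The algorithm takes exponential time.

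2. For action sets that react to past actions and rewards, we prove $R_1\gtrsim\min\{N,(d-r)^2N/R_0\}$ whenever $d-r\ge4$. In this model the quadratic dependence on dimension in existing model-selection methods is unavoidable.

3. We introduce a method of *auditing* a single estimate. In [1], the factor $r$ comes from the radius of the ellipsoid and the factor $d$ from the space in which it lives. In our algorithm, $r$ bounds the number of times an estimate can be refuted, and $d$ is the price of finding one refutation. This lets us split the product $rdN$ unevenly, as $r\sqrt N\times d\sqrt N$.

## 2 Related Work

Shared linear representations for bandits are studied in [1, 3–5], where every task lies in the shared subspace. If the distance $\delta$ to a given subspace is known, LowOFUL [6] has regret $\widetilde O(r\sqrt N+\delta N)$. If it is unknown, it can be treated as misspecification, which gives $\widetilde O(r\sqrt N+\sqrt r\,\delta N)$ [7] but no fallback to $d\sqrt N$. Transfer from biased offline data with a certificate for the bias is studied in [8].

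When some $\delta_k$ is zero, our problem is model selection among nested linear models. Let $d_\star$ be the smallest correct dimension. Corralling and regret balancing [9–12] give $\widetilde O(d_\star\sqrt N)$ for polynomially many actions and $\widetilde O(d_\star^2\sqrt N)$ in general, and [11] covers adversarial contexts. To our knowledge, the latter was the best bound of order $\sqrt N$ without further assumptions. Sharper guarantees are known under eigenvalue or separation conditions [13–15].

Pareto lower bounds [16–18] show that adaptation can be costly. In particular, Zhu and Nowak [17] rule out adapting to the smaller rate $\widetilde O(\sqrt{d_\star N})$ that is available with polynomially many actions. Their result is consistent with ours, which concerns the minimax rate over unrestricted action sets. Other costs of adaptively chosen covariates and action sets appear in [20, 21].

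The closest positive result is by Cutkosky, Dann, Das and Zhang [19]. On the unit ball, they use a hinted action to obtain $\widetilde O(\sqrt N)$ regret when the hint is good and $\widetilde O(d\sqrt N)$ always. Both they and [13] exploit the fact that detecting an error is cheaper than correcting it, and so do we. The difficulty here is to detect errors when the action sets have arbitrary geometry and need never repeat.

We also borrow inverse-gap sampling [22], mistake-driven second-order updates [23], iterative reweighting [24], weighted reservoir sampling [25], and Levin's allocation of effort across scales (see [26]).

## 3 Problem Formulation

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_V^2=x^\top Vx$. For a subspace $U$, $P_U^\perp$ is the orthogonal projector onto its complement. For basis matrices, $\mathrm{SD}(B_1,B_2)=\|(I-B_1B_1^\top)B_2\|$. We set $\ell=\log_2(2N)$. The symbols $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\ell$.

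**Target task:** In round $n\in[N]$ the learner sees a nonempty compact set $\mathcal X_n\subset\mathbb R^d$, chooses $x_n\in\mathcal X_n$, and receives $y_n=x_n^\top\theta^\star+\eta_n$. Let
$$h_n(v)=\max_{x\in\mathcal X_n}x^\top v,$$
and let $\pi_n(v)$ be the lexicographically first maximizer. The expected regret is
$$\mathcal R_N(\theta^\star)=\mathbb E\sum_{n=1}^N\big(h_n(\theta^\star)-x_n^\top\theta^\star\big).$$

**Pretrained representations:** The learner is given subspaces $U_1\subset\dots\subset U_M=\mathbb R^d$ of dimensions $1\le r_1<\dots<r_M=d$. The errors $\delta_k=\|P^\perp_{U_k}\theta^\star\|$ are unknown. The setting of [1] corresponds to $U_1=\operatorname{span}\widehat B$ and $U_2=\mathbb R^d$. If the rank is also unknown, $U_k$ can be the span of the top $k$ singular vectors of the upstream estimate.

**Assumption 3.1** (Bounded Model)**.** All actions and $\theta^\star$ have norm at most $1$. Given the past and the learner's choices in round $n$, the noise $\eta_n$ is centered and $1$-sub-Gaussian.

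**Definition 3.2** (Oblivious and Reactive Sets)**.** The action sets are *oblivious* if $\mathcal X_1,\dots,\mathcal X_N$ are fixed before play begins. They may depend on $\theta^\star$, and they are revealed one at a time. They are *reactive* if $\mathcal X_n$ may also depend on earlier actions and rewards.

A fixed action set is oblivious. Random sets that are independent of the noise and of the learner's randomness reduce to the oblivious case by conditioning.

## 4 Safe Transfer with Oblivious Action Sets

### 4.1 Proposed Audited Greedy Algorithm

The algorithm keeps an estimate $\widehat\theta$ in the unit ball and usually plays $\pi_n(\widehat\theta)$. Occasionally it follows a rival parameter that promises more reward, and checks whether the rewards agree with $\widehat\theta$. Time is divided into *stages*, indexed by a complexity guess $H=1,2,4,\dots$. Each stage is divided into *epochs* of at most $N/H$ rounds, during which $\widehat\theta$ is fixed.

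**Parameters:** By rounding the horizon up, we assume that $N\ge4$ is a power of four. A *level* is a number $D\in\{1,2,4,\dots,\sqrt N\}$. Let $U(D)$ be the largest $U_k$ of dimension at most $D$, or $\{0\}$ if there is none. Set
$$\beta=3\sqrt\ell,\qquad \Gamma=1000\,\ell^2\sqrt N,\qquad \epsilon_D=\frac{1000\,\ell^4D}{\sqrt N},\qquad S_D=\frac{2\Gamma}{\epsilon_D}=\frac{2N}{D\ell^2},\qquad a_j=\frac1{3j\ell^3}.$$
Let $\mathcal N_D$ be an $N^{-1/2}$-net of the unit ball of $U(D)$, with $|\mathcal N_D|\le(3\sqrt N)^D\le2^{D\ell}$.

**Monitors:** A monitor collects some rounds of the current epoch. Each collected round has a coefficient $\omega_n>0$, fixed before the reward is seen. The monitor maintains
$$Q=1+\sum\omega_n^2,\qquad \phi=\frac{\sum\omega_nx_n}{\sqrt Q},\qquad e=\frac{\sum\omega_n(y_n-x_n^\top\widehat\theta)}{\sqrt Q},$$
and raises an *alarm* if $|e|\ge4\beta$. Each epoch has a *main monitor*, which collects all its rounds with $\omega_n=1$.

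The remaining objects are maintained separately for every level $D\ge H$.

**Rivals and challenges:** Each $v\in\mathcal N_D$ is a *rival*. It has a weight $W(v)$, initially $1$, which persists across epochs and stages. Its *gain* in round $n$ is
$$g_n(v)=\big(h_n(v)-h_n(\widehat\theta)\big)\,\mathbb 1\{h_n(v)-h_n(\widehat\theta)\ge\epsilon_D\}\in[0,2].$$
Let $b_n(v)=\pi_n(v)^\top(v-\widehat\theta)$. If $g_n(v)>0$, then $b_n(v)\ge g_n(v)\ge\epsilon_D$.

A *challenge* $i$ of $v$ is an interval of rounds. It closes at the end of the first round in which its accumulated gain reaches $\Gamma$. Its *mass* $W_i$ is the value of $W(v)$ when it opens. Its *vector* is
$$z_i=\sum_{n\in i:\ g_n(v)>0}\frac{g_n(v)}{b_n(v)}\,\pi_n(v).$$
Challenges are computed from the action sets, whether or not the rival's actions are played.

**Blocks and reweighting:** For each of the $\ell$ lengths $L\in\{1,2,4,\dots,N\}$, cut the epoch into consecutive *blocks* of $L$ rounds, starting at its first round. Let $m_I$ be the total mass of the challenges that open during block $I$.

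A challenge that closes after a duration in $[L,2L)$ is *filed* in the block $I$ of length $L$ that contains its first round. That block has ended by then, so $m_I$ is known. Order the challenges filed in $I$ by closing time, with a fixed rule for ties, and define
$$G_i=\sum_{i'\le i\text{ filed in }I}\frac{W_{i'}}{m_I}\,z_{i'}z_{i'}^\top,\qquad \Lambda=I_d+\frac{N^2}{D^3}\,P^\perp_{U(D)+\operatorname{span}\widehat\theta}.$$
Challenge $i$ is *covered* if
$$z_i^\top(\Lambda+G_i)^{-1}z_i\le12D\ell^2, \tag{1}$$
and *uncovered* otherwise. The rival's weight is halved in the first case and doubled in the second.

**Probes:** When a block starts, it is *audited* with probability $H/D$, independently of everything else. An audited block receives probes with indices $j=1,\dots,N$. They are *live* during that block and the next two blocks of the same length, or until the epoch ends.

A probe holds one challenge and has its own monitor. Challenges that open during its block are offered to it one at a time. It switches to a new challenge $i$ with probability $W_i/m$, where $m$ is the mass offered so far, including $W_i$. On switching, it starts a new monitor. Different probes use independent randomness.

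Thus a probe finally holds $i$ with probability $W_i/m_I$, and in that case it has held $i$ from its first round. In any round, the sum of $a_j$ over all probes that could be live is at most $\ell\cdot\ell\cdot3\cdot\sum_{j\le N}a_j\le1$.

---

**Algorithm 1** Audited Greedy

1. Set $H=1$. Stop whenever $N$ rounds have been played.
2. **Start a stage:** set $\widehat\theta=0$ and $V=I_d+(N/H)P^\perp_{U(H)}$.
3. **Run an epoch.** In each round $n$:
   - Observe $\mathcal X_n$. Every rival without an open challenge opens one, and the probes update their choices.
   - Call at most one live probe, so that each live probe of index $j$ is called with probability $a_j$.
   - If the called probe holds an open challenge of a level-$D$ rival $v$ with $g_n(v)>0$, then with probability $\epsilon_D/b_n(v)$ play $\pi_n(v)$. In that case the probe's monitor collects the round with
   $$\omega_n=\min\big\{g_n(v)/\epsilon_D,\ \sqrt{a_jS_D/\ell}\big\}.$$
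   - In every other case play $\pi_n(\widehat\theta)$.
   - Update the monitors. Close and file the challenges whose gain has reached $\Gamma$, and update their rivals' weights.
   - End the epoch if there is an alarm, if it has lasted $N/H$ rounds, or if $n=N$. All challenges still open are then *cancelled*, and their rivals' weights are halved.
4. If there was an alarm, take one alarming monitor $(\phi,e)$ and set, in this order,
$$V\leftarrow V+\phi\phi^\top,\qquad \widehat\theta\leftarrow\arg\min_{\|u\|\le1}\|u-\widehat\theta-eV^{-1}\phi\|_V.$$
5. If the stage has had $4H\ell$ such updates and $H<\sqrt N$, double $H$ and go to Step 2. Otherwise go to Step 3.

---

### 4.2 Main Results and Guarantees of Algorithm 1

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and the action sets are oblivious. Then Algorithm 1, given only $N$ and $U_1,\dots,U_M$, satisfies*
$$\mathcal R_N(\theta^\star)\le C\ell^5\min_{k\in[M]}\big(r_k\sqrt N+\delta_kN\big).$$

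The proof is in Appendix B. If $\theta^\star$ lies in a member of the family of dimension $d_\star$, the regret is $\widetilde O(d_\star\sqrt N)$, with no dependence on $d$, $M$ or the number of actions. The next result shows that knowledge of the errors would save only logarithmic factors.

**Proposition 4.2.** *Fix $\bar\delta_1,\dots,\bar\delta_{M-1}\ge0$ and $\bar\delta_M=0$. For every learner, even one that knows these numbers, there is an instance satisfying Assumption 3.1, with a fixed action set and $\delta_k\le\bar\delta_k$ for all $k$, on which*
$$\mathcal R_N(\theta^\star)\ge c\min\Big\{N,\ \min_k\big(r_k\sqrt N+\bar\delta_kN\big)\Big\}.$$

**Corollary 4.3.** *Under the conditions of Theorem 4.1, let $\widehat B,B^\star\in\mathbb R^{d\times r}$ be basis matrices with $\mathrm{SD}(\widehat B,B^\star)\le\delta_0$. Let $\theta^\star$ be at distance $\zeta$ from the span of $B^\star$. Without knowing $\delta_0$ or $\zeta$, Algorithm 1 with $U_1=\operatorname{span}\widehat B$ and $U_2=\mathbb R^d$ has regret*
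$$\widetilde O\Big(\min\big\{r\sqrt N+(\delta_0+\zeta)N,\ d\sqrt N\big\}\Big).$$

Both statements are proved in Appendix C.

**Remark 4.4.** Theorem 5.2 of [1] takes $\zeta=0$ and $\delta_0=1/\sqrt N$, and obtains $\widetilde O(\sqrt{rdN})$. Corollary 4.3 gives $\widetilde O(r\sqrt N)$ whenever $\delta_0+\zeta\le r/\sqrt N$, and $\widetilde O(d\sqrt N)$ however poor the representation is. Safety here means keeping the worst-case rate. We do not claim to match a from-scratch learner on every instance.

### 4.3 Proof Sketch (Details in Appendix B)

Let $D^\star$ be the smallest level $D$ with $\|P^\perp_{U(D)}\theta^\star\|\le D/\sqrt N$. The goal is regret $\widetilde O(D^\star\sqrt N)$. If $\widehat\theta_n$ is the estimate in round $n$, the regret of that round equals
$$\underbrace{h_n(\theta^\star)-h_n(\widehat\theta_n)}_{\text{pessimism}}+\underbrace{h_n(\widehat\theta_n)-x_n^\top\widehat\theta_n}_{\text{audit cost}}+\underbrace{x_n^\top(\widehat\theta_n-\theta^\star)}_{\text{prediction error}}. \tag{2}$$
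A mistake bound shows that stage $D^\star$ is never left, so there are $\widetilde O(D^\star)$ epochs. The main monitor controls the prediction error. Inverse-gap sampling keeps the audit cost at $\widetilde O(\sqrt N)$ per epoch.

Pessimism is measured by the number of challenges made by a rival close to $\theta^\star$, each of which is worth $\widetilde O(\sqrt N)$. Reweighting ensures that, apart from $\widetilde O(D^\star)$ exceptions, at least half of these challenges are covered.

A covered challenge certifies that a *random* challenge from the same block exposes the error of $\widehat\theta$ in mean square. The algorithm therefore never has to find the right rival. An audit of that block raises an alarm with constant probability, so an epoch survives $O(D^\star/H)$ covered challenges on average. Each stage has $\widetilde O(H)$ epochs, which gives the bound.

Obliviousness is used in the analysis of the audits: the challenges must not depend on which of them the probes hold.

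## 5 Safe Transfer with Reactive Action Sets

### 5.1 Proposed Hard Environment

Fix a subspace $U$ of dimension $r\ge1$, a unit vector $u\in U$, and a number $s>0$. On $U^\perp$ define
$$\Sigma_n=\Big(s^{-2}I+\sum_{t<n:\,x_t\ne u}x_tx_t^\top\Big)^{-1},\qquad \mu_n=\Sigma_n\sum_{t<n:\,x_t\ne u}x_ty_t.$$
The environment offers
$$\mathcal X_n=\{u\}\cup\{x\in U^\perp:\ \|x\|\le1,\ x^\top\mu_n=0\}. \tag{3}$$
It removes the one direction in which the ridge estimate points. The rule is deterministic, does not use $\theta^\star$, and may be known to the learner.

### 5.2 Main Results and Guarantees for Reactive Sets

**Theorem 5.1.** *Let $d-r\ge4$ and $R\ge(d-r)^2$. Consider the sets (3) with $s=(d-r)^{3/2}/(128R)$ and independent standard Gaussian noise. If a learner has $\mathcal R_N(\theta)\le R$ for all $\theta\in U$ with $\|\theta\|\le1$, then*
$$\sup_{\|\theta\|\le1}\mathcal R_N(\theta)\ge\frac{(d-r)^2N}{2048\,R}.$$

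Suppose that $d\ge\max\{2r,8\}$ and $N\ge d^4$. A guarantee of $\widetilde O(r\sqrt N)$ on $U$ against all reactive sets then forces regret $d^2\sqrt N/r$ elsewhere, up to logarithmic factors. This is $d/r$ times the regret of ignoring the representation.

The trade-off in Theorem 5.1 is attainable. Bounds of this kind are known from [9–12], and we include a short proof in our model.

**Proposition 5.2.** *Let $r\sqrt N\le R\le d\sqrt N$. Under Assumption 3.1, there is a learner that, for all reactive action sets, has regret at most $C\ell^2R$ when $\theta^\star\in U$, and at most $C\ell^2d^2N/R$ for every $\theta^\star$.*

### 5.3 Proof Sketch (Details in Appendices D and E)

We compare $\theta^\star=\gamma u$ with $\theta^\star=\gamma u+\xi$, where $\xi$ is Gaussian on $U^\perp$. In the second case the posterior mean of $\xi$ is $\mu_n$, so every available action other than $u$ has predictive mean zero. The two cases differ only through a very small predictive variance, and they cannot be told apart.

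Low regret in the first case forces the learner to play $u$ most of the time. In the second case most of $\xi$ therefore remains unknown, and (3) keeps containing actions much better than any that the learner finds.

## 6 Conclusion

We determined, up to logarithmic factors, the cost of using a representation of unknown quality in a bounded linear bandit with unrestricted action sets. With oblivious sets, one algorithm attains the minimax rate for every profile of representation errors. With reactive sets and a long horizon, the product of the guarantees on and off a subspace of dimension at most $d/2$ must be of order $d^2N$.

The results are statistical. Algorithm 1 maintains exponentially large nets, and its constants and logarithmic factors are not optimized. It remains open whether Theorem 4.1 can be achieved efficiently with an optimization oracle, and what happens when the action sets react to actions but not to rewards.

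## A Preliminaries

We use the following known results.

**Proposition A.1** (Theorem 1 of [2], scalar case)**.** *Let $\eta_n$ be conditionally centered and $1$-sub-Gaussian, let $\omega_n$ be predictable, and put $Q_n=1+\sum_{t\le n}\omega_t^2$. With probability at least $1-\alpha$, for all $n$,*
$$\Big(\sum_{t\le n}\omega_t\eta_t\Big)^2\le2Q_n\ln(\sqrt{Q_n}/\alpha).$$

**Proposition A.2** (Bernstein and Freedman Inequalities)**.** *Let $X_n$ be martingale differences with $|X_n|\le b$, and let $t>0$.*

*(a) If they are independent with total variance at most $v$, then $\sum X_n\le\sqrt{2vt}+2bt/3$ with probability at least $1-e^{-t}$.*

*(b) For fixed $\lambda\in(0,1/b]$, with probability at least $1-e^{-t}$, all partial sums satisfy $\sum X_n\le\lambda\sum\mathbb E[X_n^2\mid\text{past}]+t/\lambda$.*

**Proposition A.3** (Theorem 3 of [2]; Theorem 24.2 of [27])**.**

*(a) Under Assumption 3.1 in dimension $k$, with possibly reactive sets, OFUL has, with probability at least $1-1/N$, pseudo-regret at most $C\ell k\sqrt n$ after $n$ rounds, for all $n\le N$.*

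*(b) On the unit ball of $\mathbb R^k$ with $k\le2N$ and standard Gaussian noise, every learner has expected regret at least $k\sqrt N/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=k^2/(48N)$.*

We also need two facts about determinants. If $A\succ0$ and $A'=A+zz^\top$, then
$$z^\top A'^{-1}z=1-\frac{\det A}{\det A'}\le\ln\frac{\det A'}{\det A}. \tag{4}$$
If $G\succeq0$ and $A=I_d+\lambda P_U^\perp$ with $\lambda>0$, then
$$\ln\frac{\det(A+G)}{\det A}\le\dim(U)\ln(1+\operatorname{tr}G)+\frac{\operatorname{tr}G}{\lambda}. \tag{5}$$
The first is the matrix determinant lemma. The second is Hadamard's inequality in an orthonormal basis adapted to $U$, followed by $\ln(1+x)\le x$ on $U^\perp$.

## B Proof of Theorem 4.1

Rounding the horizon up to a power of four, and appending sets $\mathcal X_n=\{0\}$, changes the bound by a constant factor. Thus $\ell\ge3$ is an integer.

The level $D^\star$ of Section 4.3 exists because $D=\sqrt N$ qualifies. Every level $D\ge\max\{r_k,\delta_k\sqrt N\}$ also qualifies, so
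$$D^\star\le2\max\{r_k,\delta_k\sqrt N\}\quad\text{for all }k.$$
It therefore suffices to prove $\mathcal R_N(\theta^\star)\le C\ell^5D^\star\sqrt N$. Since regret is at most $2N$, we may assume $D^\star<\sqrt N$.

In a stage $H\le D^\star$, at most $4H\ell$ epochs end in an alarm, at most $H$ have full length, and at most one is cut off by the horizon. Hence
$$\text{stage }H\text{ has at most }5H\ell\text{ epochs, and stages }H\le D^\star\text{ have at most }10D^\star\ell\text{ in total.} \tag{6}$$

### B.1 Alarms

Let $\mathcal E$ be the event that every monitor, at all times, satisfies
$$|e-\phi^\top(\theta^\star-\widehat\theta)|\le\beta.$$

**Lemma B.1.** $\mathbb P(\mathcal E)\ge1-1/N$.

*Proof.* The expression inside the absolute value is $\sum\omega_n\eta_n/\sqrt Q$. Label each nonempty monitor by its type (main or probe) and the first round it collects. There are $2N$ labels, and each is used at most once. Each label defines a predictable sequence of coefficients, equal to zero in rounds that are not collected.

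All coefficients are at most $\max\{1,2/\epsilon_1\}\le\sqrt N$, so $Q\le1+N^2$. Apply Proposition A.1 to each label with $\alpha=1/(2N^2)$, and note that $2\ln(4N^3)\le9\ell=\beta^2$. ∎

**Lemma B.2.** *On $\mathcal E$, we have $H\le D^\star$ throughout.*

*Proof.* Suppose that stage $H=D^\star$ makes $m=4H\ell$ updates, and let $V_0,\dots,V_m$ be the successive values of $V$. Consider one update, from $V$ to $V'$, and put $\Delta=\theta^\star-\widehat\theta$. Expanding the square and using (4),
$$\|\Delta-eV'^{-1}\phi\|_{V'}^2=\|\Delta\|_V^2+(e-\phi^\top\Delta)^2-e^2\frac{\det V}{\det V'}.$$
Projection onto the unit ball does not increase the $V'$-distance to $\theta^\star$. Also, $\|\theta^\star\|_{V_0}^2\le1+H$ by the definition of $D^\star$. Summing over the updates gives
$$16\beta^2\sum_{t=1}^m\frac{\det V_{t-1}}{\det V_t}\le1+H+m\beta^2\le2m\beta^2. \tag{7}$$

A monitor collects at most $N/H$ rounds, so $\|\phi\|^2\le N/H$ by Cauchy–Schwarz. By (5),
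$$\ln\frac{\det V_m}{\det V_0}\le H\ln(1+4\ell N)+m\le2m.$$
By the AM–GM inequality, the sum in (7) is at least $m\exp(-2)$. Since $16\exp(-2)>2$, this contradicts (7). ∎

### B.2 Reweighting

Every challenge has total gain at most $\Gamma+2\le2\Gamma$. Since $b_n(v)\ge\epsilon_D$ whenever $g_n(v)>0$, a level-$D$ challenge satisfies
$$\|z_i\|\le S_D\le N/D. \tag{8}$$

**Lemma B.3.** *Fix a level $D$ and a rival $v\in\mathcal N_D$. At the end of any epoch with $H\le D$, let $n_{\rm cov}$, $n_{\rm unc}$ and $n_{\rm can}$ count all covered, uncovered and cancelled challenges of $v$ so far. Then*
$$n_{\rm unc}\le n_{\rm cov}+n_{\rm can}+D\ell.$$

*Proof.* Fix an epoch and a block $I$. The masses filed in $I$ sum to at most $m_I$, so $\operatorname{tr}G_i\le N^2/D^2$ by (8). By (4) and (5),
$$\sum_{i\text{ filed in }I}\frac{W_i}{m_I}\,z_i^\top(\Lambda+G_i)^{-1}z_i\le(D+1)\ln(1+N^2)+D\le4D\ell.$$
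Comparing with (1), the uncovered challenges filed in $I$ have total mass at most $m_I/(3\ell)$.

Let $m_{\rm all}$ be the mass of all level-$D$ challenges opened in the epoch, and $m_{\rm unc}$ the mass of the uncovered ones. For each of the $\ell$ block lengths, the numbers $m_I$ sum to $m_{\rm all}$. Hence $m_{\rm unc}\le m_{\rm all}/3$.

A rival's weight is constant while its challenge is open. The change in total weight during the epoch is therefore
$$m_{\rm unc}-\tfrac12(m_{\rm all}-m_{\rm unc})\le0.$$
At the end of every such epoch, it follows that
$$2^{\,n_{\rm unc}-n_{\rm cov}-n_{\rm can}}=W(v)\le|\mathcal N_D|\le2^{D\ell}.\qquad∎$$

### B.3 Audits

Give each epoch its own independent supply of random numbers, and condition on the history at the start of an epoch. The *planned epoch* is the run obtained from the same random numbers with alarms disabled. Within an epoch, rewards influence actions and challenges only through alarms. The actual epoch is therefore an initial segment of the planned one.

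Because the action sets are oblivious, **all challenges of the planned epoch are deterministic under this conditioning**. So are their masses, vectors and blocks, and whether they are covered. Only the audits, the probes' choices and the calls and plays are random.

**Lemma B.4.** *The conditional expected audit cost of an epoch is at most $1000\,\ell^4\sqrt N$.*

*Proof.* Audit costs are nonnegative, so we may use the planned epoch. A greedy round costs zero. A round that follows $v$ costs
$$h_n(\widehat\theta)-\pi_n(v)^\top\widehat\theta=b_n(v)-g_n(v)\le b_n(v).$$
A potential probe of level $D$ and index $j$ exists with probability $H/D$. It is then called with probability $a_j$, and if it is eligible it plays with probability $\epsilon_D/b_n(v)$. Its expected cost per round is thus at most
$$a_j\,(H/D)\,\epsilon_D=1000\,a_j\ell^4H/\sqrt N.$$
The $a_j$ sum to at most one, and there are at most $N/H$ rounds. ∎

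For the rest of the proof write $D=D^\star$, $\epsilon=\epsilon_D$ and $S=S_D$. Fix $v^\star\in\mathcal N_D$ with
$$\|v^\star-\theta^\star\|\le(D+1)/\sqrt N\le\epsilon/2.$$
In Lemmas B.5–B.7 we fix an epoch with $H\le D$, and put
$$\Delta=\theta^\star-\widehat\theta,\qquad\tau=10^4\ell^2N/D.$$

**Lemma B.5.** *Every covered challenge $i$ of $v^\star$ satisfies $\Delta^\top G_i\Delta\ge2\tau$.*

*Proof.* Abbreviate $g_n=g_n(v^\star)$ and $b_n=b_n(v^\star)$. If $g_n>0$, then $\epsilon\le g_n\le b_n$, so
$$\frac{g_n}{b_n}\,\pi_n(v^\star)^\top\Delta\ge\frac{g_n}{b_n}\Big(b_n-\frac\epsilon2\Big)\ge\frac{g_n}2.$$
Hence $z_i^\top\Delta\ge\Gamma/2$. By (1) and Cauchy–Schwarz,
$$\|\Delta\|^2_{\Lambda+G_i}\ge\frac{\Gamma^2}{48D\ell^2}=\frac{10^6}{48}\cdot\frac{\ell^2N}{D}.$$
The projector in $\Lambda$ annihilates $\widehat\theta$ and $U(D)$, so
$$\|\Delta\|_\Lambda^2\le4+\frac{N^2}{D^3}\cdot\frac{D^2}N\le\frac{5N}D.$$
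Subtracting proves the claim. ∎

**Lemma B.6.** *Condition also on all audits and all the probes' choices in the planned epoch. Suppose that a level-$D$ probe of index $j$ finally holds a challenge $i$ that is filed in the probe's block, and that $(z_i^\top\Delta)^2\ge j\tau$. Then, with probability at least $1-1/N$, its monitor satisfies $|\phi^\top\Delta|\ge5\beta$ when $i$ closes in the planned epoch.*

*Proof.* Let $L$ be the length of the block. The challenge starts in the block and lasts fewer than $2L$ rounds. The probe is therefore live, and holds $i$, throughout the challenge.

Let $v$ be the rival. All sums below are over the rounds of $i$ with $g_n(v)>0$. Put
$$p_n=\frac{a_j\epsilon}{b_n(v)},\qquad \bar\omega_n=\frac{g_n(v)}\epsilon\ge1,\qquad f_n=\pi_n(v)^\top\Delta\in[-2,2],\qquad \nu=a_jS,\qquad B=\sqrt{\nu/\ell}.$$
The indicators $\chi_n$ that the probe plays are independent Bernoulli$(p_n)$ variables, and $\omega_n=\min\{\bar\omega_n,B\}$. Since $g_n(v)\le b_n(v)$,
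$$\sum p_n\bar\omega_nf_n=a_jz_i^\top\Delta,\qquad \sum p_n\bar\omega_n^2\le a_j\sum\frac{g_n(v)}\epsilon\le\nu. \tag{9}$$
We have $35^2\ell S/a_j=7350\,j\ell^2N/D\le j\tau$, so the hypothesis gives
$$a_j|z_i^\top\Delta|\ge35\sqrt{\nu\ell}.$$
By (9) and $\bar\omega_n\ge1$, the left side is at most $2\nu$. In particular, $\nu\ge2$.

Let $Y=\sum\chi_n\omega_nf_n$, so that $\phi^\top\Delta=Y/\sqrt Q$. The inequality $(x-B)_+\le x^2/(4B)$ and (9) give
$$|\mathbb EY-a_jz_i^\top\Delta|\le\frac{\nu}{2B}=\tfrac12\sqrt{\nu\ell}.$$
The centered summands of $Y$ are bounded by $2B$ and have total variance at most $4\nu$. The sum $Q-1=\sum\chi_n\omega_n^2$ has mean at most $\nu$, variance at most $B^2\nu$, and centered summands bounded by $B^2$.

Apply Proposition A.2(a) with $t=\ell$ to both tails of $Y$ and to the upper tail of $Q$. Except with probability $3\exp(-\ell)\le1/N$,
$$|Y-\mathbb EY|\le4.2\sqrt{\nu\ell},\qquad Q\le1+3.1\nu\le4\nu.$$
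On this event, $|\phi^\top\Delta|\ge30\sqrt{\nu\ell}/(2\sqrt\nu)=5\beta$. ∎

**Lemma B.7.** *Let $K$ be the number of covered challenges of $v^\star$ in the actual epoch. Conditionally on the history at its start, $\mathbb E[K\mathbb 1_{\mathcal E}]\le3D/H$.*

*Proof.* List the covered challenges of $v^\star$ in the planned epoch in chronological order. This list is deterministic.

Fix a member $i$, filed in block $I$, and suppose that $I$ is audited. For its probe of index $j$, let $X_j=(z_{i'}^\top\Delta)^2$ if the probe finally holds a challenge $i'\le i$ filed in $I$, and let $X_j=0$ otherwise. Say that $i$ is *hit* if $I$ is audited and $X_j\ge j\tau$ for some $j\in[N]$.

Given the audit, the $X_j$ are independent and identically distributed. Their mean is $\Delta^\top G_i\Delta\ge2\tau$ by Lemma B.5. Also, $X_j\le4N^2/D^2\le N\tau$ by (8). Hence
$$\sum_{j=1}^N\mathbb P(X_j\ge j\tau)=\mathbb E\lfloor X_1/\tau\rfloor\ge1.$$
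The probability that none of these independent events occurs is at most $\exp(-1)$. Thus $i$ is hit with probability at least $H/(2D)$.

Distinct challenges of $v^\star$ are filed in distinct blocks. Indeed, they are disjoint in time, so two of them cannot both start in one block of length $L$ and both last at least $L$ rounds. The hit events are therefore independent. Let $J$ be the position of the first hit, or the length of the list if there is none. Then $\mathbb EJ\le2D/H$.

If there is a hit, apply Lemma B.6 to the probe of smallest index that witnesses the first one. Except with probability $1/N$, its planned monitor reaches $|\phi^\top\Delta|\ge5\beta$ no later than the closing round of the $J$-th challenge. If the actual epoch lasts until that moment and $\mathcal E$ holds, then $|e|\ge4\beta$ and the epoch ends. So on $\mathcal E$ we have $K\le J$, outside an event of probability at most $1/N$. Since $K\le N$ always,
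$$\mathbb E[K\mathbb 1_{\mathcal E}]\le2D/H+1\le3D/H.\qquad∎$$

### B.4 Summing the Regret

**Proof of Theorem 4.1:** By Lemma B.1, the complement of $\mathcal E$ contributes at most $2$. On $\mathcal E$, Lemma B.2 shows that (6) counts all epochs and that level $D$ is maintained throughout. We bound the three terms of (2) on $\mathcal E$.

*Pessimism.* In every round,
$$h_n(\theta^\star)-h_n(\widehat\theta_n)\le g_n(v^\star)+3\epsilon/2.$$
Each round belongs to exactly one challenge of $v^\star$. By Lemma B.3,
$$\sum_ng_n(v^\star)\le2\Gamma(n_{\rm cov}+n_{\rm unc}+n_{\rm can})\le2\Gamma(2n_{\rm cov}+2n_{\rm can}+D\ell).$$
Each epoch cancels at most one challenge of $v^\star$, so $n_{\rm can}\le10D\ell$. There are at most $\ell$ stages, so Lemma B.7 and (6) give
$$\mathbb E[n_{\rm cov}\mathbb 1_{\mathcal E}]\le\sum_{\text{stages }H\le D}5H\ell\cdot\frac{3D}H\le15D\ell^2.$$
The expected total pessimism on $\mathcal E$ is therefore at most $\frac32\epsilon N+C\Gamma D\ell^2\le C\ell^4D\sqrt N$.

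*Audit cost.* By Lemma B.4 and (6), its expected total on $\mathcal E$ is at most $10^4\ell^5D\sqrt N$.

*Prediction error.* Consider an epoch of $t$ rounds. Its main monitor had not raised an alarm after $t-1$ rounds, when $Q=t$. On $\mathcal E$, the prediction errors of the epoch thus sum to at most $5\beta\sqrt t+2\le6\beta\sqrt t$. By Cauchy–Schwarz and (6), the total is at most $6\beta\sqrt{10D\ell N}$.

Adding the three terms gives $\mathcal R_N(\theta^\star)\le C\ell^5D^\star\sqrt N$. ∎

## C Proofs of Proposition 4.2 and Corollary 4.3

**Proof of Proposition 4.2:** Let
$$q=\Big\lfloor\min\Big\{\sqrt N,\ \min_k\max\{r_k,\bar\delta_k\sqrt N\}\Big\}\Big\rfloor,$$
so that $1\le q\le d$. Take a $q$-dimensional subspace of the smallest $U_k$ with $r_k\ge q$, and let its unit ball be the action set. Proposition A.3(b) gives $\theta^\star$ in this subspace with $\|\theta^\star\|\le q/\sqrt N\le1$ and regret at least $cq\sqrt N$.

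If $r_k\ge q$, then $\delta_k=0$. If $r_k<q$, then $\bar\delta_k\ge q/\sqrt N\ge\delta_k$. The instance is therefore admissible. Finally, $q\sqrt N\ge\frac14\min\{N,\min_k(r_k\sqrt N+\bar\delta_kN)\}$. ∎

**Proof of Corollary 4.3:** Split $\theta^\star$ into its projection on the span of $B^\star$ and a remainder of norm $\zeta$. This gives $\delta_1\le\delta_0+\zeta$. Since $\delta_2=0$, Theorem 4.1 applies. ∎

## D Proof of Theorem 5.1

Put
$$k=d-r,\qquad \sigma=s\sqrt k=\frac{k^2}{128R}\le\frac1{128},\qquad\gamma=\frac\sigma{16}.$$
Let $\mathbb P_0$ be the law of the interaction when $\theta^\star=\gamma u$. Let $\overline{\mathbb P}$ be its law when $\theta^\star=\gamma u+\xi$ with $\xi\sim\mathcal N(0,s^2I)$ on $U^\perp$.

The action sets and actions depend only on the observed past and the learner's independent randomness. Under $\overline{\mathbb P}$, the posterior of $\xi$ before the reward of round $n$ is therefore $\mathcal N(\mu_n,\Sigma_n)$.

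**The learner seldom leaves $u$.** Let $T$ be the number of rounds with $x_n\ne u$, and let $T_0=k/(2s^2)$. Under $\mathbb P_0$ each such round has regret $\gamma$, so
$$\mathbb E_0T\le R/\gamma=T_0/4.$$
The reward of $u$ has the same conditional law under both measures. For any other available action $x$ we have $x^\top\mu_n=0$. Its reward is thus conditionally $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(0,1+v)$ under $\overline{\mathbb P}$, where $v=x^\top\Sigma_nx\le s^2$. The divergence from the first law to the second is
$$\tfrac12\Big(\ln(1+v)-\frac v{1+v}\Big)\le\frac{v^2}4.$$
By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\overline{\mathbb P})\le\frac{T_0}4\cdot\frac{s^4}4=\frac{\sigma^2}{32}\le\frac1{32}.$$
Markov's and Pinsker's inequalities give $\overline{\mathbb P}(T\le T_0)\ge\frac34-\frac18=\frac58$.

**Good actions remain available.** Suppose that at most $T_0$ actions other than $u$ were played before round $n$. Their Gram matrix has trace at most $T_0$, so at most $k/2$ of its eigenvalues exceed $s^{-2}$. Hence at least $k/2$ eigenvalues of $\Sigma_n$ are at least $s^2/2$.

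Let $\Pi_n$ project onto $U^\perp\cap\mu_n^\perp$. Then $h_n(\theta^\star)\ge\|\Pi_n\xi\|$, and the posterior of $\Pi_n\xi$ is $\mathcal N(0,\Pi_n\Sigma_n\Pi_n)$. By interlacing, this covariance has $m\ge k/2-1\ge k/4$ eigenvalues that are at least $s^2/2$. A standard Gaussian vector $g\in\mathbb R^m$ satisfies $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt m=\sqrt{2m/\pi}$. Therefore
$$\overline{\mathbb E}[h_n(\theta^\star)\mid\text{past}]\ge s\sqrt{m/\pi}\ge\sigma/4.$$

**The regret.** We always have $h_n(\theta^\star)\ge0$, and the posterior mean reward of the learner's action is $\gamma$ or $0$. Thus
$$\mathbb E_\xi\,\mathcal R_N(\gamma u+\xi)\ge N\Big(\frac58\cdot\frac\sigma4-\frac\sigma{16}\Big)=\frac{3N\sigma}{32}.$$
It remains to discard parameters of norm larger than one. Since $\mathcal R_N(\theta)\le2N\|\theta\|$, they contribute at most
$$2N\,\mathbb E\|\gamma u+\xi\|^2\le4N\sigma^2\le N\sigma/32.$$
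Hence
$$\sup_{\|\theta\|\le1}\mathcal R_N(\theta)\ge\frac{N\sigma}{16}=\frac{k^2N}{2048R}.\qquad∎$$

## E Proof of Proposition 5.2

Let $p=R^2/(2d^2N)\le1/2$. If $pN<1$, then $d^2N/R\ge N/\sqrt2$, and running OFUL on $U$ meets both bounds. Assume from now on that $pN\ge1$.

**The learner.** Maintain one copy of OFUL on features projected onto $U$, and a second on $\mathbb R^d$. In each round both propose an action. Then draw $\chi_n\sim\text{Bernoulli}(p)$. Play the second proposal if $\chi_n=1$ and the first otherwise, and update only the copy that was followed. Let
$$Z_n=\sum_{t\le n}\Big(\frac{\chi_t}p-\frac{1-\chi_t}{1-p}\Big)y_t,\qquad A=C_1\ell^2d\sqrt{N/p},$$
where $C_1$ is a sufficiently large absolute constant. Once $Z_n>2A$, switch permanently to a fresh copy of OFUL on $\mathbb R^d$.

**Concentration.** Let $\rho_t,\rho'_t\in[0,2]$ be the regrets of the first and second proposals. With probability at least $1-C/N$, the following hold for all partial sums up to the switch:
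$$\sum\chi_t\le C\ell pN,\qquad \Big|Z_n-\sum(\rho_t-\rho'_t)\Big|\le C\ell\sqrt{N/p}\le A,$$
$$p\sum\rho'_t\le2\sum\chi_t\rho'_t+C\ell,\qquad (1-p)\sum\rho_t\le2\sum(1-\chi_t)\rho_t+C\ell.$$
The first, third and fourth bounds follow from Proposition A.2(b) with $\lambda=1/4$.

For the second, split $Z_n$ into its mean-reward and noise parts. The increments of the mean-reward part have conditional mean $\rho_t-\rho'_t$ and conditional second moment at most $2/p$. They differ from their means by at most $2/p$, so Proposition A.2(b) applies with $\lambda=\frac12\sqrt{p/N}\le p/2$. For the noise part, use Proposition A.1 with $Q_n\le C\ell N/p$.

We also assume the events of Proposition A.3(a) for every copy whose model is correct. The excluded events contribute at most $C$ to the expected regret. For the second copy we obtain $\sum\chi_t\rho'_t\le C\ell^{3/2}d\sqrt{pN}$, and hence $\sum\rho'_t\le A$.

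**The case $\theta^\star\in U$.** Here $\sum\rho_t\le C\ell r\sqrt N\le A$. Therefore $Z_n\le2A$ and no switch occurs. The regret is at most
$$C\ell r\sqrt N+C\ell^{3/2}d\sqrt{pN}\le C\ell^2R.$$

**The general case.** While $Z_n\le2A$, we have $\sum\rho_t\le\sum\rho'_t+3A\le4A$. The regret of these rounds is thus at most $5A$. The round that triggers the switch adds at most $2$, and the fresh copy adds at most $C\ell d\sqrt N$. The total is at most $CA\le C\ell^2d^2N/R$. ∎
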